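\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ap}{\overline{A}^{\text{p}}}
\newcommand{\Aa}{\overline{A}^{\text{ave}}}
\newcommand{\Aps}{\overline{A}^{\text{p}\ast}}
\newcommand{\Aas}{\overline{A}^{\text{ave}\ast}}

\begin{document}

\title{The Price of Low Complexity in Minimizing Age of Information with Perfect Channel State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel state information can greatly reduce the age of information in a wireless network. Under general interference constraints, the known near-optimal policies solve a max-weight problem in every slot. We determine how much age must be given up to avoid this. We consider $N$ links with ON/OFF channels that are i.i.d.\ over time. Offline computation is free, and within a slot the interference constraint is accessed through feasibility tests.

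For channels that are independent across links, we show that a CSMA policy with one test per link per slot is within a factor $O(\log^2 N/\log\log N)$ of the optimal peak age, for every downward-closed interference constraint. A variant that restarts from stored states has the same guarantee for average age. This order is optimal: any scheduler limited to $2^{N^{1/5}}$ bits of memory and as many tests per slot loses a factor $\Omega(\log^2 N/\log\log N)$ on some network, although it sees every channel. If channels may be correlated across links, the worst-case loss with polynomial memory and tests lies between $\Omega(\sqrt N/\log N)$ and $O(\sqrt N)$.
\end{abstract}

\section{Introduction}
Monitoring and control over wireless links depend on receivers holding recent information. Age of information (AoI) measures this by the time since the newest delivered update was generated~\cite{kaul}. When links interfere and channels fade, age is governed by which links are scheduled and by what the scheduler knows when it chooses them.

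Talak, Karaman, and Modiano studied this problem under general interference constraints. Without channel state information (CSI), they showed that drawing a schedule from a fixed distribution minimizes peak age and is within a factor $2$ of the optimal average age~\cite{talak-blind}. With perfect CSI, they gave a policy that is nearly peak age optimal and one that is within a factor $4$ for both measures. They also demonstrated that CSI can reduce age several fold~\cite{talak-csi}.

The two cases differ greatly in complexity. Without CSI, the hard computation is done once, and each slot needs only a table lookup. With CSI, both policies of~\cite{talak-csi} find a maximum weight feasible set among the links that are currently ON. This problem is NP-hard, it changes in every slot, and it must be solved before the channel changes again. It is therefore natural to ask how much of the benefit of CSI a simple scheduler can collect.

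For static channels, simple schedulers lose no throughput. Pick-and-compare~\cite{tassiulas} and carrier sense multiple access (CSMA)~\cite{jiang,qcsma} achieve the whole capacity region by spreading the optimization over many slots, although low delay is hard to obtain in general~\cite{shah}. Fast fading obstructs this approach. CSMA remains optimal if it runs much faster than the channel. For limited speeds, the guarantee in~\cite{yun} depends on the chromatic number of the conflict graph and on the channel statistics. Greedy scheduling is guaranteed the inverse of the interference degree~\cite{reddy}. Both guarantees concern pairwise conflicts, and can be of order $1/N$ for $N$ links. Distributed age policies have been developed without CSI~\cite{talak-dist} and for a single collision domain~\cite{fresh}.

In this paper, we answer the question in the worst case over all downward-closed interference constraints, with offline computation free of charge.

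\begin{itemize}
\item For channels independent across links, a CSMA policy that updates each link once per slot supports a fraction $\Omega(\log\log N/\log^2N)$ of the entire perfect-CSI rate region. Its peak age is thus within $O(\log^2N/\log\log N)$ of optimal (Theorem~\ref{thm:csma}). A table of $N+1$ starting states extends this to average age (Theorem~\ref{thm:restart}).
\item No scheduler that accesses the constraint through $2^{N^{1/5}}$ stored bits and $2^{N^{1/5}}$ feasibility tests per slot has a better worst-case order, even with equal weights and identically distributed channels (Theorem~\ref{thm:lower}). This needs no complexity assumption.
\item For channels correlated across links, the worst-case loss with polynomial resources is $\sqrt N$, up to a logarithmic factor (Theorem~\ref{thm:corr}).
\end{itemize}

The closest results for arbitrary constraints are prophet inequalities, in which items are accepted or rejected one at a time. Rubinstein proved a ratio of $O(\log^2N)$~\cite{rubinstein}. Rubinstein and Singla gave a nearly matching lower bound~\cite{rs}, and Zhang improved the ratio to $O(\log^2N/\log\log N)$~\cite{zhang}. Those works restrict information. Their algorithms may evaluate optimal values of residual problems, which is the computation we wish to avoid. Our policy reaches the same order with $N$ feasibility tests, and our lower bound applies to schedulers that see all channels before deciding.

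We build on several known ideas. The product-form description of CSMA and its tuning by a variational problem come from~\cite{jiang,qcsma}. Replacing a simulated feasible set by real elements, one at a time, appears in the secretary algorithm of~\cite{rubinstein} and, with maximum entropy distributions on structured constraints, in~\cite{socrs}. Comparing a partition function with mean occupancy is a standard tool for independent sets~\cite{davies}. Our lower bound combines hidden feasible sets~\cite{msv}, a hierarchy of scales in the spirit of~\cite{rs}, and the multi-instance method for handling preprocessing~\cite{cglq}.

\section{System Model}
We use the model of~\cite{talak-csi}. The network has links $E=\{1,\dots,N\}$ and a collection $\cA$ of feasible activation sets. We assume only that singletons are feasible and that subsets of feasible sets are feasible. This covers conflict graphs, SINR constraints with fixed powers and gains, and limits on the number of active links.

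Let $S(t)\subseteq E$ be the set of links that are ON in slot $t$. These sets are i.i.d.\ over time. We write $S$ for a generic copy, and assume $\gamma_e=\pr{e\in S}>0$. The channels are \emph{independent} if the events $\{e\in S\}$ are mutually independent.

A policy observes the past and $S(t)$, and activates a set $m_t\in\cA$. The links in $m_t\cap S(t)$ are \emph{served} with a fresh update. Let $Y_e(t)$ indicate that $e$ is served. Age starts at $A_e(0)=1$ and evolves as
\begin{equation}\label{eq:age}
A_e(t+1)=1+A_e(t)-Y_e(t)A_e(t).
\end{equation}
The average and peak age of link $e$ are
\begin{align*}
\Aa_e&=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\EX{A_e(\tau)},\\
\Ap_e&=\limsup_{t\to\infty}\frac{\sum_{\tau<t}\EX{Y_e(\tau)A_e(\tau)}}{\sum_{\tau<t}\EX{Y_e(\tau)}}.
\end{align*}
Given weights $w_e>0$, let $\Aa=\sum_ew_e\Aa_e$ and $\Ap=\sum_ew_e\Ap_e$. A policy is \emph{admissible} if $\sup_t\EX{A_e(t)}<\infty$ for all $e$. The infima over admissible policies, with no limit on complexity, are $\Aas$ and $\Aps$.

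\section{Problem Formulation}
\subsection{Rates and Age}
The \emph{rate region} $\Lambda$ consists of the vectors $(\pr{e\in Y})_{e\in E}$, where $Y$ is any random feasible subset of $S$. It is a polytope, and is closed under decreasing coordinates toward zero. The following relations are essentially those of~\cite{talak-csi}.

\begin{framed}
\begin{lemma}\label{lem:rates}
For an admissible policy, define the rates $\beta_e=\liminf_t\frac1t\sum_{\tau<t}\EX{Y_e(\tau)}$. Then $\beta\in\Lambda$,
\[
\Ap_e=1/\beta_e,\quad\text{and}\quad \Aa_e\ge 1/(2\beta_e).
\]
If $Y_e(t)$ is i.i.d.\ over time, then $\Aa_e=1/\beta_e$. Consequently,
\begin{equation}\label{eq:opt}
\Aas\le\Aps=\min_{\alpha\in\Lambda}\sum_e\frac{w_e}{\alpha_e}\le2\Aas .
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:rates}.
\end{IEEEproof}

Ignoring CSI can cost a factor of order $N$. Suppose that one link can be active at a time, and that channels are independent with $\gamma_e=1/N$. Without CSI the total rate is at most $1/N$. Serving a random ON link gives a total rate above $1/2$.

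\subsection{Schedulers of Bounded Complexity}
A general collection $\cA$ has no short description. We therefore let the scheduler \emph{test} whether a set belongs to $\cA$, and count the tests made after the channel is revealed.

\begin{framed}
\noindent\textbf{$(M,T)$-scheduler:} Each slot has two stages.
\begin{enumerate}
\item Before $S(t)$ is revealed, a \emph{planner} writes a message of $M$ bits. It knows the network and the entire past, and has unlimited computing power.
\item A \emph{dispatcher} reads the message and all of $S(t)$. It makes at most $T$ adaptive tests and outputs $m_t$.
\end{enumerate}
The dispatcher is a fixed randomized algorithm with no state between slots. It may depend on $N$, the weights, and the law of $S$, but not on $\cA$.
\end{framed}

This class contains every algorithm that stores at most $M$ bits about $\cA$ and the past, including ages and queues, and makes at most $T$ tests per slot. For static channels, an $(N,0)$-scheduler is peak age optimal, since the planner can name the schedule. Any loss in peak age is thus caused by having to react to the channel.

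\subsection{Network Parameters}
Let $\kappa$ be the largest size of a feasible set. Let $\chi$ be the least number such that some distribution on $\cA$ covers every link with probability at least $1/\chi$. Both lie in $[1,N]$. For a conflict graph, $\chi$ is the fractional chromatic number. Define
\begin{equation}\label{eq:par}
\ell=2+\ln\chi,\quad \rho=\frac{8\ell}{\ln(1+\ell)},\quad D=1+\lceil\log_2\kappa\rceil .
\end{equation}
Our guarantees involve $2\rho D=O(\log^2N/\log\log N)$. We have not optimized the constants.

\section{CSMA Policy}
In this section and the next, channels are independent. The policy maintains a feasible set $W$ of links that hold a reservation, and renews it by the following step. Each link has a \emph{fugacity} $\lambda_e\ge0$, and we put $p_e=\lambda_e/(1+\lambda_e)$.

\begin{framed}
\noindent\textbf{Sweep with fugacities $\lambda$, from $W\in\cA$}
\begin{enumerate}
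\item Each link $e$ independently decides whether to \emph{contend}. It does so with probability $\min\{1,p_e/\gamma_e\}$ if it is ON, and with probability $(p_e-\gamma_e)^+/(1-\gamma_e)$ if it is OFF.
\item For $e=1,\dots,N$: remove $e$ from $W$ if present. Then, if $e$ contends and $W\cup\{e\}\in\cA$, add $e$ to $W$.
\item Activate $W\cap S(t)$.
\end{enumerate}
\end{framed}

A link needs only its own channel state and the answer to one test. In a conflict graph with reliable control signaling, the test amounts to sensing whether a neighbor holds a reservation.

A sweep differs from greedy scheduling in that links later in the order still hold their old reservations. These stop the earlier links from forming a set that would block much of the network. To make this precise, define
\[
Z(\lambda)=\sum_{m\in\cA}\prod_{e\in m}\lambda_e,\qquad
\mu_\lambda(m)=\frac{\prod_{e\in m}\lambda_e}{Z(\lambda)},
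\]
and let $x_e(\lambda)$ be the probability that $e\in m$ under $\mu_\lambda$.

\begin{framed}
\begin{lemma}\label{lem:sweep}
Let the channels be independent. If a sweep starts from $W\sim\mu_\lambda$, independent of $S(t)$, then it ends with $W\sim\mu_\lambda$. It serves link $e$ with a probability $r_e(\lambda)$ satisfying
\begin{equation}\label{eq:r}
r_e(\lambda)\ge x_e(\lambda)\,\frac{\gamma_e}{\gamma_e+\lambda_e}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:sweep}.
\end{IEEEproof}

The fading thus supplies the randomness of the CSMA chain, and the chain need not mix within a slot. In return, \eqref{eq:r} penalizes fugacities much above $\gamma_e$, whereas CSMA for static channels relies on arbitrarily large ones. The next lemma shows that small fugacities suffice for half of the traffic. We write $\alpha(B)=\sum_{e\in B}\alpha_e$.

\begin{framed}
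\begin{lemma}\label{lem:half}
Let the channels be independent, and let $\alpha\in\Lambda$ satisfy $\alpha_e\ge\gamma_e/(2\chi)$ for all $e$. For every $B\subseteq E$ there are fugacities $\lambda$, positive exactly on $B$, and a set $C\subseteq B$ such that
\begin{enumerate}
\item $r_e(\lambda)\ge\alpha_e/\rho$ for all $e\in B\setminus C$;
\item $\alpha(C)\le\alpha(B)/2$;
\item $C=\emptyset$ if $\alpha(B)\le1$.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:half}.
\end{IEEEproof}

The links left in $C$ are given a second chain, those left by the second chain are given a third, and so on.

\begin{framed}
\noindent\textbf{CSMA policy $\pi_S$}
Fix fugacities $\lambda^1,\dots,\lambda^D$, and keep reservation sets $W_1,\dots,W_D$, initially empty. In slot $t$, put $d=1+(t\bmod D)$ and run one sweep on $W_d$ with fugacities $\lambda^d$.
\end{framed}

\begin{framed}
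\begin{theorem}\label{thm:csma}
Let the channels be independent. For every $\alpha\in\Lambda$ there are fugacities for which $\pi_S$ is admissible and has rates $\beta_e\ge\alpha_e/(2\rho D)$ for all $e$. In particular, for suitable fugacities,
\[
\Ap(\pi_S)\le2\rho D\,\Aps .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Drawing a schedule from the distribution that defines $\chi$, independently of $S$, shows that $\gamma/\chi\in\Lambda$. Hence $\alpha'=(\alpha+\gamma/\chi)/2$ satisfies the hypothesis of Lemma~\ref{lem:half}.

Put $B_1=E$. Apply the lemma to $\alpha'$ and $B_d$ to obtain $\lambda^d$ and $B_{d+1}=C$. Since $\alpha'(E)\le\kappa$, we have $\alpha'(B_D)\le\kappa/2^{D-1}\le1$, and so $B_{D+1}=\emptyset$. Every link therefore lies in some $B_d\setminus B_{d+1}$, which gives
\begin{equation}\label{eq:mix}
\frac1D\sum_{d=1}^Dr_e(\lambda^d)\ge\frac{\alpha'_e}{\rho D}\ge\frac{\alpha_e}{2\rho D}.
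\end{equation}

Each $W_d$ is a finite Markov chain that can move from any state to $\emptyset$ in one sweep, because $p_e<1$. It thus converges to a unique stationary law, which is $\mu_{\lambda^d}$ by Lemma~\ref{lem:sweep}. So $\beta_e$ equals the left side of~\eqref{eq:mix}.

For admissibility, consider two consecutive sweeps of $W_1$. With a positive probability that does not depend on the past, no link contends in the first, while in the second $e$ is ON and is the only contender. Link $e$ is then served. Hence $A_e(t)$ has a geometric tail, uniformly in $t$. The age bound follows from Lemma~\ref{lem:rates}, with $\alpha$ the minimizer in~\eqref{eq:opt}.
\end{IEEEproof}

The fugacities are chosen offline, and we do not bound the time needed to compute them.

\section{Restarted CSMA Policy}
The chains in $\pi_S$ may mix slowly, so Theorem~\ref{thm:csma} does not control average age. We remove the dependence between slots by starting each sweep from a stored state.

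An \emph{entry} is a triple $(W,X^{\rm on},X^{\rm off})$ of subsets of $E$, with $W\in\cA$.

\begin{framed}
\noindent\textbf{Restarted CSMA policy $\pi_R$}
Fix a table of entries and a distribution on it. In each slot, draw an entry independently. Run steps 2 and 3 of a sweep from $W$, with contenders
\[
(X^{\rm on}\cap S(t))\cup(X^{\rm off}\setminus S(t)).
\]
\end{framed}

This is a $(3N,N)$-scheduler whose planner only samples from the table.

\begin{framed}
\begin{theorem}\label{thm:restart}
Let the channels be independent. There is a table with at most $N+1$ entries for which
\[
\Aa(\pi_R)=\Ap(\pi_R)\le2\rho D\,\Aps\le4\rho D\,\Aas .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Take the fugacities of Theorem~\ref{thm:csma} for the minimizer in~\eqref{eq:opt}. Draw $d$ uniformly, and draw $W\sim\mu_{\lambda^d}$. For each link, toss both coins of step 1 in advance and record the outcomes in $X^{\rm on}$ and $X^{\rm off}$. This random entry serves $e$ with the probability on the left side of~\eqref{eq:mix}.

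The resulting vector in $\mathbb R^N$ is a convex combination of the rate vectors of single entries. By Carath\'eodory's theorem, $N+1$ entries suffice to represent it. Service under $\pi_R$ is i.i.d.\ over time, so Lemma~\ref{lem:rates} gives the result.
\end{IEEEproof}

\section{A Matching Lower Bound}
We now show that far greater resources do not improve the order of these guarantees.

\begin{framed}
\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $L$ be a sufficiently large integer, $N=2^{7L}(2^{L+1}-2)$, and $M,T\le2^{N^{1/5}}$. Take unit weights and independent channels with $\gamma_e=L^{-2}$. For every dispatcher there is an interference constraint on $N$ links such that every admissible $(M,T)$-scheduler $\pi$ using this dispatcher has
\[
\min\left\{\frac{\Ap(\pi)}{\Aps},\frac{\Aa(\pi)}{\Aas}\right\}\ge c\,\frac{\log^2N}{\log\log N}.
\]
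\end{theorem}
\end{framed}

Consecutive values of $N$ differ by a bounded factor. Theorems~\ref{thm:restart} and~\ref{thm:lower} therefore determine the order of the worst-case loss. The dispatcher may be a universal machine that reads its program from the message, in which case one network defeats all programs that fit.

\subsection{Hidden Feasible Sets}
Give the links values $v_e>0$, and write $v(m)=\sum_{e\in m}v_e$. For a given dispatcher and constraint, let $V$ be the largest expected value served in one slot, over all messages. An infeasible output counts as zero.

The message is written before $S(t)$ is revealed, so the rates of any scheduler using this dispatcher satisfy $\sum_ev_e\beta_e\le V$. For unit weights, Lemma~\ref{lem:rates} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
2\Aa(\pi)\ge\Ap(\pi)\ge\frac1V\Big(\sum_e\sqrt{v_e}\Big)^2 .
\end{equation}

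We bound $V$ for random constraints of the following kind. There is a finite set of \emph{nodes} with independent random \emph{labels}, which are also independent of the channels. Each set $K$ of nodes defines a collection $\cA_K$ that depends only on the labels in $K$ and grows with $K$. The constraint $\cA$ is $\cA_K$ with $K$ the set of all nodes. Finally, there is a relation ``$m$ \emph{exposes} $u$'' that depends only on the link set $m$, the node $u$, and its label.

\begin{framed}
\begin{lemma}\label{lem:hidden}
Let $P\ge\max\{M,T,2\}$ be an integer, and let $v(m\cap S)\le G$ for all $m\in\cA$. Suppose that
\begin{enumerate}
\item every $m\in\cA\setminus\cA_K$ exposes a node outside $K$;
\item $\pr{m\text{ exposes }u}\le\epsilon_u$ for every fixed $m$, where $\sum_u\epsilon_u\le1/(4P^3)$;
\item for every labeling and every $K$ with $|K|\le2P$, we have $\mathbb E_S[\max_{m\in\cA_K}v(m\cap S)]\le b$.
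\end{enumerate}
Then $\EX{V}\le b+3G/P$, the expectation being over the labels.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:hidden}.
\end{IEEEproof}

Informally, the message can describe about $P$ nodes, and tests almost never reveal another one.

\subsection{The Network}
Put $\gamma=L^{-2}$ and $h=\lceil2+2\log_2L\rceil$.

\emph{Links.} There are classes $E_1,\dots,E_L$. Class $j$ has $k_j=4^{L+j}$ cells. Each of its cells has one link for every binary string of length $n_j=5L-j$. The total number of links is $N$.

A string of class $j$ is divided into fields $1,\dots,j$. For $i<j$, field $i$ has length $b_{ij}=\lceil L2^{i-j}\rceil$. These lengths sum to less than $2L$, and field $j$ takes the remaining $b_{jj}\ge2L$ bits. Thus
\begin{equation}\label{eq:b}
b_{ij}\ge L2^{i-j}\quad\text{for all }i\le j .
\end{equation}

\emph{Nodes.} Take $N^3$ rooted trees of depth $L$, in which every vertex at depth $i-1$ has $2^{hk_i}$ children. The nodes are the vertices other than the roots. The label of a node at depth $i$ gives an independent uniform string of length $b_{ij}$ to each cell of each class $j\ge i$.

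A link set $m$ \emph{matches} a node at depth $i$ if, for each link of $m$ in a class $j\ge i$, field $i$ equals the string that the node gives to that link's cell. A \emph{path} $u_1,\dots,u_j$ starts at depth $1$ and descends one tree. It specifies all the fields of class $j$, and hence one link in each cell of that class. We call these $k_j$ links the \emph{word} of $u_j$.

\emph{Feasible sets.} Define
\[
c_i(m)=\sum_{j\ge i}b_{ij}\,|m\cap E_j| .
\]
A set $m$ belongs to $\cA_K$ if it has at most one link per cell and, for some $i\in\{1,\dots,L+1\}$,
\begin{itemize}
\item $m$ matches every node of some path $u_1,\dots,u_{i-1}$ contained in $K$ (no condition if $i=1$), and
\item $c_i(m)\le3hk_i$ (no condition if $i=L+1$).
\end{itemize}
Each $\cA_K$ is closed under taking subsets and contains the singletons.

An unrestricted scheduler can find a path whose words are all ON, and so serves every cell. A bounded scheduler can follow a stored path, but the words on that path are mostly OFF. Once it leaves the stored nodes, the limit on $c_i$ allows it a fraction $O(h/L)$ of one class, and geometrically less of each later class. These two effects account for the two logarithms.

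\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $v_e=1/k_j$ for $e\in E_j$. The proof has two parts.

\textbf{Part A}: With probability $1-o(1)$ over the labels,
\[
\Aas\le\Aps\le4L\,2^{12L}.
\]

\textbf{Part B}: With probability at least $1/2$ over the labels,
\[
V\le(12h+8)/L .
\]

Both parts are proved in Appendix~\ref{pf:lower}. Fix a labeling that satisfies them. Since
\[
\sum_e\sqrt{v_e}=\sum_j\sqrt{k_j}\,2^{n_j}=L\,2^{6L},
\]
inequality~\eqref{eq:cs} shows that both ratios in the theorem are at least $L^2/(96h+64)$. Finally, $L=\Theta(\log N)$ and $h=\Theta(\log\log N)$.
\end{IEEEproof}

\section{Correlated Channels}
We now let $S$ have an arbitrary law, still i.i.d.\ over time. The worst-case loss then becomes polynomial.

\begin{framed}
\begin{theorem}\label{thm:corr}
(a) For every network and channel law, some $(O(N\log N),0)$-scheduler $\pi$, whose planner samples from a table of at most $N+1$ rules, has
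\[
\Aa(\pi)=\Ap(\pi)\le\sqrt N\,\Aps\le2\sqrt N\,\Aas .
\]
(b) Let $N=n^2$ for a sufficiently large prime $n$, and let $P$ be an integer with $N\le P\le2^{N^{1/5}}$. There is a channel law with the following property. For every dispatcher there is a constraint on which, with unit weights, every admissible $(P,P)$-scheduler using it has peak and average age $\Omega(\sqrt N/\log P)$ times optimal.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:corr}.
\end{IEEEproof}

\section{Conclusion}
We studied how much of the benefit of perfect CSI survives when the scheduler cannot solve a max-weight problem in each slot. For independent ON/OFF channels and constraints accessed through feasibility tests, the worst-case loss in peak and average age is $\Theta(\log^2N/\log\log N)$. One CSMA sweep per slot from a stored state attains it, and $2^{N^{1/5}}$ bits and tests do not improve its order. With correlation across links and polynomial resources, the loss is $\sqrt N$ up to a logarithmic factor.

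Our policies rely on offline tuning, whose cost we have not bounded. Our lower bounds use constraints that are too large to store. The best ratio achievable in polynomial time per slot for explicit models, such as conflict graphs, is not settled here.

\appendix

\subsection{Proof of Lemma~\ref{lem:rates}}\label{pf:rates}
In every slot, the vector $(\EX{Y_e(t)})_e$ lies in $\Lambda$. So do its time averages and their limit points. Any such limit point dominates $\beta$, and hence $\beta\in\Lambda$.

Summing~\eqref{eq:age} gives $\sum_{\tau<t}Y_e(\tau)A_e(\tau)=t+1-A_e(t)$. For an admissible policy its expectation is $t+O(1)$, so $\Ap_e=1/\beta_e$.

If $e$ is served $n$ times in the first $t$ slots, these slots split into at most $n+1$ runs in which the age is $1,2,3,\dots$. Therefore $\sum_{\tau<t}A_e(\tau)\ge t^2/(2n+2)$. Jensen's inequality gives $\Aa_e\ge1/(2\beta_e)$.

Under i.i.d.\ service at rate $\beta_e>0$, the mean age increases to $1/\beta_e$. Every positive $\alpha\in\Lambda$ is achieved by such a policy, which proves~\eqref{eq:opt}.

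\subsection{Proof of Lemma~\ref{lem:sweep}}\label{pf:sweep}
Link $e$ contends with probability $p_e$. It both contends and is ON with probability $\min\{p_e,\gamma_e\}$. Just before its update, $W$ depends only on the initial set and on the decisions of links $1,\dots,e-1$. It is thus independent of the channel and decision of $e$.

Under $\mu_\lambda$, given that $W\setminus\{e\}=m$, link $e$ is present with probability $p_e$ if $m\cup\{e\}\in\cA$, and is absent otherwise. The update of $e$ resamples from exactly this conditional law. Every update therefore preserves $\mu_\lambda$.

Later updates do not change whether $e\in W$. For $\lambda_e>0$ it follows that
\[
r_e(\lambda)=x_e(\lambda)\frac{\min\{p_e,\gamma_e\}}{p_e}\ge x_e(\lambda)\frac{\gamma_e}{\gamma_e+\lambda_e},
\]
because $p_e\le\lambda_e$. For $\lambda_e=0$, both sides of~\eqref{eq:r} vanish.

\subsection{Proof of Lemma~\ref{lem:half}}\label{pf:half}
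Assume $B\ne\emptyset$, and set $\lambda_e=0$ outside $B$. Maximize
\[
F(\lambda)=\sum_{e\in B}\frac{\alpha_e}{\rho}\left(\ln\lambda_e+\frac{\lambda_e}{\gamma_e}\right)-\ln Z(\lambda)
\]
subject to $0<\lambda_e\le\ell\gamma_e$ for $e\in B$. Since $Z\ge1$, the function tends to $-\infty$ when any of these coordinates tends to $0$. A maximizer $\lambda$ therefore exists. Let $C=\{e\in B:\lambda_e=\ell\gamma_e\}$.

\emph{Claim 1.} We have
\begin{equation}\label{eq:kkt}
\lambda_e\frac{\partial F}{\partial\lambda_e}=\frac{\alpha_e}{\rho}\left(1+\frac{\lambda_e}{\gamma_e}\right)-x_e(\lambda).
\end{equation}
At the maximizer, this is zero on $B\setminus C$ and nonnegative on $C$. For $e\in B\setminus C$, substituting into~\eqref{eq:r} gives $r_e(\lambda)\ge\alpha_e/\rho$.

\emph{Claim 2.} We bound $Z(\lambda)$ from both sides. Put $\lambda^0_e=\alpha_e/\rho$ on $B$, and $0$ elsewhere. This point satisfies the constraints, since $\alpha_e\le\gamma_e$. Also $\ln Z(\lambda^0)\le\sum_e\ln(1+\lambda_e^0)\le\alpha(B)/\rho$. Using $F(\lambda)\ge F(\lambda^0)$ and $\lambda_e/\lambda_e^0\le2\chi\rho\ell$, we obtain
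\[
\ln Z(\lambda)\le\frac{\alpha(B)}{\rho}\big(1+\ln(2\chi\rho\ell)+\ell\big).
\]
By~\eqref{eq:par}, $1+\ln(2\chi)\le\ell$. As $\ell\ge2$, we also have $\rho\ell\le8\ell^2\le\exp(2\ell)$. The bracket is thus at most $4\ell$, and
\begin{equation}\label{eq:Zup}
Z(\lambda)\le(1+\ell)^{\alpha(B)/2}.
\end{equation}

For the other direction, let $Y\subseteq S$ be a random feasible set with marginals $\alpha$. By independence, $\pr{m\subseteq S}=\prod_{e\in m}\gamma_e$. Every subset of $Y\cap C$ is feasible, so
\begin{align*}
Z(\lambda)&\ge\sum_{m\in\cA,\ m\subseteq C}\ell^{|m|}\,\pr{m\subseteq S}\\
&\ge\mathbb E\Big[\sum_{m\subseteq Y\cap C}\ell^{|m|}\Big]
=\EX{(1+\ell)^{|Y\cap C|}}\\
&\ge(1+\ell)^{\alpha(C)},
\end{align*}
where the last step is Jensen's inequality. Comparing with~\eqref{eq:Zup} gives $\alpha(C)\le\alpha(B)/2$.

\emph{Claim 3.} Suppose that $\alpha(B)\le1$ and $e\in C$. The set $\{e\}$ is feasible, so~\eqref{eq:Zup} gives
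\[
x_e(\lambda)\ge\frac{\lambda_e}{Z(\lambda)}\ge\frac{\ell\gamma_e}{\sqrt{1+\ell}}\ge\gamma_e\ln(1+\ell).
\]
Here we used $\ln y\le(y-1)/\sqrt y$ for $y\ge1$. On the other hand, \eqref{eq:kkt} gives
\[
x_e(\lambda)\le\frac{\gamma_e(1+\ell)}{\rho}=\frac{1+\ell}{8\ell}\,\gamma_e\ln(1+\ell).
\]
Since $1+\ell<8\ell$, this is a contradiction.

\subsection{Proof of Lemma~\ref{lem:hidden}}\label{pf:hidden}
Draw $R=P^2$ independent pairs, each consisting of a channel state and a seed for the dispatcher. For a given message, run the dispatcher on these pairs in turn. Treat each output as one more test, so that there are at most $R(T+1)\le2P^3$ tests in all.

Maintain a set $K$ of nodes, initially empty. When $m$ is tested, repeat the following while $m\in\cA\setminus\cA_K$: add to $K$ the first node outside $K$ that $m$ exposes. Such a node exists by condition 1. Call each addition a \emph{discovery}. After these additions, the correct answer to the test is whether $m\in\cA_K$.

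\emph{Discoveries are few.} Fix the message, the states, and the seeds. Consider a list $(q_1,u_1),\dots,(q_{2P},u_{2P})$ of nondecreasing test numbers and distinct nodes. Simulate the runs, answering test number $q$ according to $\cA_K$ with $K=\{u_i:q_i\le q\}$. In this simulation, the set $m_i$ submitted at test $q_i$ depends only on the labels of $u_1,\dots,u_{i-1}$.

If the list records the first $2P$ true discoveries, then the simulation agrees with the true runs until test $q_{2P}$ is submitted. In that case every $m_i$ exists and exposes $u_i$. Revealing the labels in order and using condition 2, this event has probability at most $\prod_i\epsilon_{u_i}$. Summing over lists, the probability of at least $2P$ discoveries is at most
\[
\Big(2P^3\sum_u\epsilon_u\Big)^{2P}\le2^{-2P}.
\]
There are at most $2^P$ messages. So, except with probability $2^{-P}$, every message leads to fewer than $2P$ discoveries.

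\emph{Value served.} For each labeling, use a message that attains $V$. The expected total value of the $R$ runs is then $R\,\EX V$.

Call a run \emph{ordinary} if it starts with $|K|\le2P$ and has no discovery. If its output is feasible, that output lies in $\cA_K$ for the set $K$ at its start. Given the labeling, this $K$ is independent of the run's channel state. By condition 3, ordinary runs contribute at most $Rb$ in expectation.

Outside the exceptional event, fewer than $2P$ runs are not ordinary. Each run has value at most $G$. Hence
\[
\EX V\le b+G\left(\frac{2P}{R}+2^{-P}\right)\le b+\frac{3G}{P}.
\]

\subsection{Proof of Theorem~\ref{thm:lower}, Parts A and B}\label{pf:lower}
\emph{Proof of Part A}: Fix a cell of class $j$ and values for its fields $1,\dots,j-1$. There are $2^{b_{jj}}\ge4^L$ links with these values. Call $S$ \emph{regular} if at least a fraction $\gamma/2$ of every such group is ON. By a Chernoff bound, $S$ is regular except with probability $N\exp(-\gamma4^L/8)=o(1)$.

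Fix a regular $S$ and one tree, and descend the tree one level at a time. Given $u_1,\dots,u_{j-1}$, the words of the available nodes at depth $j$ are independent. Each is entirely ON with probability at least $(\gamma/2)^{k_j}$. There are $2^{hk_j}$ such nodes, and $2^h\gamma/2\ge2$. One of them therefore has an ON word, except with probability $\exp(-2^{k_j})$. So, with probability at least $1/2$ over $S$ and the labels, the tree has a path of length $L$ whose words are all ON.

For a tree $\tau$, consider the rule that picks such a path uniformly at random, if there is one, and activates the union of its words. This set is feasible, with $i=L+1$, and has one link in every cell. Let $\alpha^\tau\in\Lambda$ be the rate vector of the rule, which is a function of the labels of $\tau$.

Add a fixed string, modulo $2$, to all link names in one cell and to the corresponding parts of all labels. This preserves the joint law of $S$ and the labels. Hence $\EX{\alpha^\tau_e}$ is the same for all links in a cell, and
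\[
\EX{\alpha_e^\tau}\ge2^{-n_j-1}\quad\text{for }e\in E_j.
\]

The vectors $\alpha^\tau$ are independent across the $N^3$ trees. Let $\alpha\in\Lambda$ be their average. Since $2^{n_j}\le N$, Hoeffding's inequality shows that $\alpha_e\ge2^{-n_j-2}$ for all $j$ and $e\in E_j$, except with probability $N\exp(-N/8)$. Then~\eqref{eq:opt} gives
\[
\Aas\le\Aps\le\sum_{j=1}^Lk_j\,2^{2n_j+2}=4L\,2^{12L}.
\]

\emph{Proof of Part B}: We apply Lemma~\ref{lem:hidden} with $G=L$ and $P=\lceil2^{N^{1/5}}\rceil$. As $N<2^{8L+1}$ and $k_1=4^{L+1}$,
\begin{equation}\label{eq:P}
\ln P=o(k_1/L^2).
\end{equation}
Say that $m$ exposes a node $u$ at depth $i$ if $m$ has at most one link per cell, $m$ matches $u$, and $c_i(m)>3hk_i$.

\emph{Condition 1.} Let $m\in\cA\setminus\cA_K$. A path that witnesses $m\in\cA$ cannot lie in $K$. Let $u_i$ be its first node outside $K$. Then $m$ matches $u_1,\dots,u_i$. If $c_i(m)\le3hk_i$, the path $u_1,\dots,u_{i-1}$ would witness $m\in\cA_K$. Hence $m$ exposes $u_i$.

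\emph{Condition 2.} A set with at most one link per cell matches a given node at depth $i$ with probability $2^{-c_i(m)}$. We may thus take $\epsilon_u=2^{-3hk_i}$. The number of nodes at depth $i$ is at most $N^32^{4hk_i/3}\le2^{2hk_i}$. By~\eqref{eq:P}, for large $L$,
\[
\sum_u\epsilon_u\le\sum_i2^{-hk_i}\le2^{-k_1}\le\frac1{4P^3}.
\]

\emph{Condition 3.} Fix the labels and a set $K$ with $|K|\le2P$. A word of class $j$ has more than $2\gamma k_j$ ON links with probability at most $\exp(-\gamma k_j/3)$. By~\eqref{eq:P}, this happens for some node of $K$ with probability at most $L^{-2}$. That event contributes at most $1/L$ to the expected maximum.

Otherwise, take $m\in\cA_K$, with index $i$ and path $u_1,\dots,u_{i-1}$. For $j<i$, the set $m\cap E_j$ lies in the word of $u_j$. These classes contribute at most $2\gamma L=2/L$ to $v(m\cap S)$. For $j\ge i$, inequality~\eqref{eq:b} gives
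\[
\frac{|m\cap E_j|}{k_j}\le\frac{3hk_i}{b_{ij}k_j}\le\frac{3h}{L}\,2^{i-j}.
\]
These classes contribute at most $6h/L$. So condition 3 holds with $b=(6h+3)/L$.

Lemma~\ref{lem:hidden} now gives $\EX V\le(6h+4)/L$ for large $L$. Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:corr}}\label{pf:corr}
\emph{Proof of (a)}: We use two kinds of rules. The first activates a fixed feasible set. The second activates only the first ON link in a fixed order. Each is described by $O(N\log N)$ bits and needs no tests.

Let $\alpha$ be the minimizer in~\eqref{eq:opt}, and let $Y\subseteq S$ be a random feasible set with marginals $\alpha$. For values $v\ge0$, the best rules of the two kinds serve expected values
\[
b_1=\max_{m\in\cA}\sum_{e\in m}v_e\gamma_e,\qquad b_2=\mathbb E\Big[\max_{e\in S}v_e\Big],
\]
where an empty maximum is $0$. Since $\alpha_e\le\gamma_e$,
\[
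\sum_e(v_e\alpha_e)^2=\mathbb E\Big[\sum_{e\in Y}v_e\cdot v_e\alpha_e\Big]\le b_1b_2 .
\]
The Cauchy--Schwarz inequality gives $\sum_ev_e\alpha_e\le\sqrt N\max\{b_1,b_2\}$.

This holds for all $v\ge0$. By the separating hyperplane theorem, some mixture of rules has rates at least $\alpha/\sqrt N$. Carath\'eodory's theorem reduces the mixture to $N+1$ rules. Sampling it independently in each slot and applying Lemma~\ref{lem:rates} proves (a).

\emph{Proof of (b)}: Identify the links with $\mathbb F_n\times\mathbb F_n$. Let $d$ be the least integer with $n^d\ge4P^3$, and put $s=\lceil2d\log_2n\rceil=O(\log P)$. For large $n$ we have $7\le d\le n$.

The nodes are the $n^d$ polynomials over $\mathbb F_n$ of degree less than $d$. The channel state is the graph of a uniformly random node. The label of a node $u$ is a uniformly random subset $Y_u$ of its graph. Let $\cA_K$ consist of all sets of size at most $s$, together with all subsets of $Y_u$ for $u\in K$. Say that $m$ exposes $u$ if $|m|>s$ and $m\subseteq Y_u$.

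We apply Lemma~\ref{lem:hidden} with $v_e=1$ and $G=n$. Condition 1 is immediate. Condition 2 holds because $n^d2^{-s}\le n^{-d}\le1/(4P^3)$. Two distinct graphs share fewer than $d\le s$ links. So a set in $\cA_K$ contains at most $s$ ON links, unless the current polynomial lies in $K$. Condition 3 thus holds with $b=s+2Pn/n^d\le s+1$. It follows that $\EX V\le s+2$, and that $V\le2s+4$ with probability at least $1/2$.

Each link lies on the graphs of $n^{d-1}$ nodes. By Hoeffding's inequality, with probability $1-o(1)$ every link belongs to $Y_u$ for at least a quarter of these nodes. Activating $Y_u$ for the current polynomial $u$ then gives every link a rate of at least $1/(4n)$, so that $\Aas\le\Aps\le4nN$.

Fix a labeling with both properties. By~\eqref{eq:cs}, $2\Aa(\pi)\ge\Ap(\pi)\ge N^2/(2s+4)$. Both ages are therefore at least $n/(16s+32)=\Omega(\sqrt N/\log P)$ times optimal.

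\end{document}
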